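\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law for Reliability in Age-Based\\ Gossiping on Vertex-Transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an age-based gossip network of $n$ nodes that is fed by a reliable source at rate $\lambda_R$ and by an unreliable source at rate $\lambda_U$. We ask by what factor the version age must grow if the expected fraction of nodes with unreliable packets may not exceed $f$. For Poisson transmissions with fixed total rates, uniformly chosen recipients, and $n\to\infty$, we find the exact worst case over all connected undirected vertex-transitive networks, of any degree. For every $f$, the ring attains it. In particular, full reliability multiplies the version age of such a network by at most $\sqrt{1+\lambda_U/\lambda_R}+o(1)$, whereas connected regular networks without this symmetry can pay $1+\lambda_U/\lambda_R-o(1)$. The proof shows that, under vertex transitivity, the optimal trade-off is determined to first order by the mean number of nodes that one packet can reach in a given time, and that this mean is almost superadditive.
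\end{abstract}

\section{Introduction}

We consider $n$ nodes, $\N=\{1,\ldots,n\}$, that follow a changing event ($E$) by gossiping over a graph. Their packets originate at two sources, one reliable ($R$) and one unreliable ($U$), which send the current version to uniformly chosen nodes at total rates $\lambda_R$ and $\lambda_U$. Each packet shows its origin and its version. Let $X_i(t)$ be the number of versions by which the packet at node $i$ lags the event, i.e., its version age \cite{yates}. Let $S_i(t)$ equal $1$ if that packet is unreliable and $0$ otherwise.

Kaswan and Ulukus \cite{ku1,ku2} introduced this model along with the following rule, which we call the gap-$G$ protocol:
\begin{itemize}
\item Of two packets from the same source, a node keeps the newer one.
\item Of two packets from different sources, it keeps the reliable one unless that packet is more than $G$ versions older.
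\end{itemize}
The choice $G=0$ gives the least possible long-term expected version age, denoted $x_0$. Let $x^*(f)$ be the least version age that any protocol can achieve when the expected fraction of nodes with unreliable packets is at most $f$. The ratio $x^*(f)/x_0$ is the cost of reliability, and we wish to know how large the topology can make it.

Without gossip, discarding all unreliable packets multiplies the age by $1+\lambda_U/\lambda_R$, and some connected regular networks do asymptotically no better. We show that this cannot happen when all nodes are alike. On connected undirected vertex-transitive graphs, with fixed Poisson rates and $n\to\infty$,
\begin{align}\label{eq:intro}
x^*(f)\le(\rho(f)+o(1))\,x_0,\qquad \rho(0)=\sqrt{1+\frac{\lambda_U}{\lambda_R}}.
\end{align}
The curve $\rho$ is explicit and depends only on $\lambda_U/\lambda_R$. There is no restriction on the degree, and rings achieve equality for every $f$.

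In \cite{ku1,ku2}, the gap protocols were analyzed on the fully connected network through stochastic hybrid system (SHS) recursions, and \cite{ku2} showed that raising $G$ lowers the unreliable fraction and raises the age. For a single source, the age has been studied on fully connected networks \cite{yates}, rings \cite{ring} and grids \cite{grid}. Maranzatto and Michelen \cite{mm} related it to first passage percolation by reversing time, as we do, and determined it on general graphs up to degree-dependent factors. Such estimates cannot resolve $x^*(f)/x_0$, which is itself bounded. Other work on the quality of gossiped information treats mutation \cite{mutation}, degradation \cite{degradation} and accuracy \cite{accuracy}. To our knowledge, no earlier result gives a sharp bound on the cost of reliability over vertex-transitive topologies.

In Section~\ref{sec:model}, we set up an SHS that runs backward in time and show that gap protocols are optimal among all protocols. In Section~\ref{sec:mean}, we prove that $x^*(f)$ is determined, up to $o(x_0)$, by the mean spreading curve of one packet. The formula is of the Avrami type used for crystal growth \cite{avrami}, and its proof uses a variance argument of Aldous \cite{aldous}. In Section~\ref{sec:worst}, we prove that the mean curve satisfies an analogue of Kemperman's inequality for product sets \cite{kemperman}, using the method of atoms \cite{mader,hamidoune} in the form given by Tao \cite{tao}. This yields (\ref{eq:intro}). We close by evaluating the curve numerically.

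\section{System Model and Backward SHS}\label{sec:model}

The network is a simple, connected, undirected graph on $n\ge2$ nodes, each of degree $\Delta$. Unless stated otherwise it is vertex-transitive, i.e., any node can be mapped to any other by an automorphism. The event is updated at rate $\lambda_E$, the sources send to each node at rates $\lambda_R/n$ and $\lambda_U/n$, and each node sends to each neighbor at rate $\lambda/\Delta$. These are independent Poisson processes, and $\lambda_E,\lambda_R,\lambda_U,\lambda$ are positive constants. We write
\begin{align}
\Lambda=\lambda_R+\lambda_U,\qquad p=\lambda_U/\Lambda,\qquad q=\lambda_R/\Lambda .
\end{align}
Asymptotic statements refer to an arbitrary sequence of such graphs with $n\to\infty$, so they are uniform in the graph.

A protocol decides which packets a node stores and forwards, and which one it uses. The variables $X_i(t)$ and $S_i(t)$ refer to the packet in use. We allow unlimited memory, any number of packets per transmission, shared randomness, and knowledge of all the Poisson processes. However, a packet moves only along a chain of transmissions with increasing times. At time $0$, all nodes have a current reliable packet. Let $x$ and $F$ be the upper limits, as $t\to\infty$, of the node averages of $\E[X_i(t)]$ and $\E[S_i(t)]$. Then $x^*(f)$ is the infimum of $x$ over protocols with $F\le f$.

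Extend the Poisson processes to negative times and fix an observation time. For $A\subseteq\N$, let $B_A(t)$ be the set of nodes from which a packet, present $t$ time units before the observation, can reach $A$ by the observation. Then $B_A(t)=\bigcup_{i\in A}B_i(t)$. As $t$ grows, $B_A(t)$ is a Markov chain that starts at $A$. From a state $A$, it adds $j\notin A$ at rate
\begin{align}
\lambda_j(A)=\frac{\lambda}{\Delta}\,|\{i\in A: i\text{ is adjacent to }j\}|.
\end{align}
We write $A+j$ for $A\cup\{j\}$, and define
\begin{align}
m_t(A)=\frac1n\E|B_A(t)|,\qquad m(t)=m_t(\{1\}).
\end{align}
The function $m_t(A)$ is nondecreasing in $t$ and in $A$, and is invariant under automorphisms. Being the mean size of a union, it is also submodular: the gain from adding a node does not increase as $A$ grows. The Markov property gives
\begin{align}
m_{s+t}(A)&=\E[m_t(B_A(s))],\label{eq:semi}\\
\partial_t m_t(A)&=\sum_{j\notin A}\lambda_j(A)\big(m_t(A+j)-m_t(A)\big).\label{eq:back}
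\end{align}
Reversing both time and the direction of every transmission preserves the law of the gossip. Hence
\begin{align}\label{eq:dual}
\Pb(j\in B_A(t))=\Pb(B_j(t)\cap A\ne\varnothing).
\end{align}

Our SHS \cite{hespanha} has discrete state $B_1(t)$ and continuous state
\begin{align}
W(t)=\frac1n\int_0^t|B_1(s)|\,ds .
\end{align}
Let $w(t)=\E[W(t)]=\int_0^tm(s)\,ds$, and set $W=w=0$ for $t<0$. Let $Q$ and $\hat Q$ be the inverses of $W$ and $w$ on $[0,\infty)$. Both are concave and vanish at $0$.

Let $T_R$ and $T_U$ be the times back to the latest transmissions of $R$ and $U$ that can reach node $1$. Given the gossip, such transmissions of $R$ have intensity $\lambda_RW'(t)$, and likewise for $U$. Therefore
\begin{align}
T_R=Q(\alpha_R),\qquad T_U=Q(\alpha_U),
\end{align}
where $\alpha_R,\alpha_U$ are exponential with rates $\lambda_R,\lambda_U$, independent of each other and of $Q$. Put $\hat T_R=\hat Q(\alpha_R)$ and $\hat T_U=\hat Q(\alpha_U)$. For $g\ge0$, define
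\begin{align}
\Phi(g)&=\E[\min\{T_R,T_U+g\}],\\
\hat\Phi(g)&=\E[\min\{\hat T_R,\hat T_U+g\}]\nonumber\\
&=\int_0^\infty e^{-\lambda_Rw(t)-\lambda_Uw(t-g)}\,dt.\label{eq:phihat}
\end{align}
Since $\Phi(g)$ is the mean of the same integral with $W$ in place of $w$, Jensen's inequality gives $\Phi\ge\hat\Phi$. Finally, let $Z_G$ be a sum of $G$ independent exponentials of rate $\lambda_E$, with $Z_0=0$.

The next result is a sample-path argument, similar in spirit to the optimality of freshest-first scheduling \cite{bedewy}.

\begin{proposition}\label{prop:opt}
We have $x_0=\lambda_E\Phi(0)$, and for $f\in[0,1]$,
\begin{align}\label{eq:opt}
x^*(f)=\sup_{G\in\{0,1,\ldots\}}\big(\lambda_E\E[\Phi(Z_G)]-Gf\big).
\end{align}
For $f>0$, this is achieved by one network-wide random choice between two consecutive gap protocols. For $f=0$, it is achieved by rejecting all unreliable packets.
\end{proposition}

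\begin{Proof}
Let $N(s)$ count the event updates in the $s$ time units before the observation time $t$. Every protocol satisfies
\begin{align}\label{eq:path}
X_1(t)+GS_1(t)\ge\min\{N(t),N(T_R),N(T_U)+G\}.
\end{align}
The gap-$G$ protocol keeps the packet with the smaller value of $X+(G+\frac12)S$, and event updates preserve this order. By induction over transmissions, each node holds a minimizer among all packets that can reach it. Since ages are integers, equality holds in (\ref{eq:path}) for gap $G$ and, if $G\ge1$, for gap $G-1$.

As $t\to\infty$, the mean of the right side increases to $C(G)=\E[\min\{N(T_R),N(T_U)+G\}]$. Given $T_R$ and $T_U$, this minimum is the value of $N$ at the earlier of $T_R$ and the $G$th point of $N$ after $T_U$. Optional stopping gives $C(G)=\lambda_E\E[\Phi(Z_G)]$. Thus every protocol has $x+GF\ge C(G)$, which is the lower bound in (\ref{eq:opt}).

Let $(F_G,x_G)$ be the performance of gap $G$. The segment from $(F_{G-1},x_{G-1})$ to $(F_G,x_G)$ lies on the line $x+GF=C(G)$, so it is optimal. Also, $F_G=\Pb(N(T_R)>N(T_U)+G)$ decreases to $0$. Gap $0$ covers $f\ge F_0$, and rejecting unreliable packets gives $F=0$ with $x=\lim_G C(G)$.
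\end{Proof}

After averaging over nodes, this proof applies without vertex transitivity. Note that $F_0\le\Pb(T_U<T_R)=p$, so $x^*(f)=x_0$ for $f\ge p$. Also, $B_1$ grows at rate at most $\lambda|B_1|$, so $m(t)\le e^{\lambda t}/n$. By (\ref{eq:phihat}),
\begin{align}\label{eq:log}
x_0\ge\lambda_E\hat\Phi(0)\ge\frac{\lambda_E}{\lambda}\ln n-O(1)\longrightarrow\infty .
\end{align}

\section{Reliability and Version Age from the Mean Spreading Curve}\label{sec:mean}

Let $\hat x(f)$ be the right side of (\ref{eq:opt}) with $\hat\Phi$ in place of $\Phi$. It depends on the graph only through $m$. To compare it with $x^*(f)$, we must limit the effect of a single transmission. Define
\begin{align}
d(t)=\max_{\text{edges }\{i,j\}}m_t(\{i,j\})-m(t).
\end{align}
By submodularity and transitivity, $m_t(A+j)-m_t(A)\le d(t)$ whenever $\lambda_j(A)>0$. Let $\xi=1/\lambda$ if the graph is edge-transitive, and $\xi=\Delta/\lambda$ otherwise. Then
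\begin{align}\label{eq:d}
d(t)\le m(t),\qquad d(t)\le\xi\,m'(t).
\end{align}
The first bound is a union bound, and the second follows from (\ref{eq:back}) with $A=\{1\}$.

\begin{proposition}\label{prop:test}
Let $c\ge0$ be piecewise constant on $[0,t]$, and let $D\ge\int_0^tc(r)\int_0^rd(s)\,ds\,dr$. Then
\begin{align}
\E\Big[e^{-\frac1n\int_0^tc(s)|B_1(s+D)|ds}\Big]\le e^{-\int_0^tc(s)m(s)ds}.
\end{align}
\end{proposition}

\begin{Proof}
For $s\in[0,t]$, let
\begin{align*}
\mu(A,s)=\int_s^t\!c(r)m_{r-s}(A)\,dr,\quad u(s)=\int_s^t\!c(r)d(r-s)\,dr.
\end{align*}
Then $\int_0^tu(s)\,ds\le D$. If $\lambda_j(A)>0$, the increment $a_j=\mu(A+j,s)-\mu(A,s)$ lies in $[0,u(s)]$. By (\ref{eq:back}),
\begin{align}
-\partial_s\mu(A,s)=c(s)\frac{|A|}{n}+\sum_j\lambda_j(A)a_j .
\end{align}
Consider the accelerated chain $A_s=B_1(s+\int_0^su(r)\,dr)$, whose rates are $(1+u(s))\lambda_j(A)$, with continuous state $z_s=\frac1n\int_0^sc(r)|A_r|\,dr$. For the test function $\psi=e^{-z-\mu(A,s)}$, the extended generator equals
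\begin{align}
\psi\sum_j\lambda_j(A)\big(a_j-(1+u(s))(1-e^{-a_j})\big).
\end{align}
This is nonpositive because $1-e^{-a}\ge a/(1+a)$. Dynkin's formula gives $\E[e^{-z_t}]\le e^{-\mu(\{1\},0)}$. The claim follows since $A_s\subseteq B_1(s+D)$.
\end{Proof}

This will suffice when $\xi=o(x_0)$. At large degree, one transmission over a rarely used link can matter a great deal, and we need to show that such transmissions are unlikely. Let $\tau_i$ be the time back to the latest transmission of either source that can reach node $i$. For nonempty $A$, put $\tau_A=\min_{i\in A}\tau_i$ and
\begin{align}
h(A)=\E[\tau_A],\qquad\delta_j(A)=h(A)-h(A+j).
\end{align}
Write $h=h(\{1\})=x_0/\lambda_E$, so that $0\le\delta_j(A)\le h$. Conditioning on the first transition gives the recursion of \cite{yates},
\begin{align}\label{eq:rec}
\sum_j\lambda_j(A)\delta_j(A)=1-\Lambda\frac{|A|}{n}h(A)\le1 .
\end{align}
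Since $1\in B_1(s)$, we have $\Pb(\tau_1>s+t)\le\Pb(\tau_1>s)\Pb(\tau_1>t)$. Integrating, and using Markov's inequality,
\begin{align}\label{eq:tail}
\int_t^\infty\Pb(\tau_1>s)\,ds\le\frac{h^2}{t},\qquad\E[\tau_1^2]\le2h^2 .
\end{align}

An \emph{arc at $i$} is an ordered pair $(i,j)$ of adjacent nodes. Two arcs have the same \emph{type} if an automorphism maps one to the other. By transitivity, every node has the same number of arcs of a given type. We first show that a valuable arc has valuable copies two steps away.

\begin{proposition}\label{prop:copy}
Let $(i,j)$ be an arc with $\delta_j(A)\ge\eta h$, where $\eta>0$. Choose uniformly a neighbor $k$ of $i$, then a neighbor $i'$ of $k$, and then an arc $(i',j')$ of the type of $(i,j)$. Then $\E[\delta_{j'}(A)]\ge\eta^3h/8$.
\end{proposition}

\begin{Proof}
Make the choices independently of $\boldsymbol\tau=(\tau_1,\ldots,\tau_n)$, and let $\pi_t=\Pb(\tau_{j'}\le t\mid k,\boldsymbol\tau)$. If $\tau_j\le t$ then $\pi_t>0$, because $(i',j')$ can equal $(i,j)$. With the convention $0/0=0$, we claim that
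\begin{align}\label{eq:exch}
\E\big[\mathbf 1_{\{\tau_j\le t\}}/\pi_t\big]\le1 .
\end{align}
The law of $\boldsymbol\tau$ is invariant under automorphisms, so the left side is unchanged if $(i,j)$ is drawn uniformly from its type. In that case $i$ is uniform on $\N$. Given $k$, the arc $(i,j)$ then has the same law as $(i',j')$. Hence $\Pb(\tau_j\le t\mid k,\boldsymbol\tau)=\pi_t$, which proves (\ref{eq:exch}).

Return to the fixed arc $(i,j)$. By Cauchy--Schwarz and (\ref{eq:exch}),
\begin{align}
\Pb(\tau_j\le t<\tau_A)^2\le\E[\pi_t\mathbf 1_{\{\tau_A>t\}}]=\Pb(\tau_{j'}\le t<\tau_A).
\end{align}
Now $\delta_j(A)=\int_0^\infty\Pb(\tau_j\le t<\tau_A)\,dt$. By (\ref{eq:tail}), at least $\eta h/2$ of this integral comes from $t\le2h/\eta$. A second use of Cauchy--Schwarz gives $\E[\delta_{j'}(A)]\ge(\eta h/2)^2/(2h/\eta)$.
\end{Proof}

\begin{proposition}\label{prop:light}
Uniformly over nonempty $A\subseteq\N$, we have $\sum_j\lambda_j(A)\delta_j(A)^2=o(h)$.
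\end{proposition}

\begin{Proof}
Fix $\eta>0$ and an integer $L\ge1$. Call an arc $(i,j)$ heavy if $i\in A$ and $\delta_j(A)\ge\eta h$. Let $\beta$ be $\lambda/\Delta$ times the number of heavy arcs, and let $I$ be the set of nodes at which there is a heavy arc. By (\ref{eq:rec}), $|I|\le\Delta/(\lambda\eta h)$ and
\begin{align}\label{eq:split}
\sum_j\lambda_j(A)\delta_j(A)^2\le\eta h+\beta h^2 .
\end{align}
We bound $\beta$ by showing that the chain soon acquires about $L$ copies of each heavy arc, while (\ref{eq:rec}) continues to hold.

Let $\ell=\sqrt h$ and $B=B_A(2\ell)$. For each node $v$, let $k(v)$ be the sender of the first gossip transmission into $v$ in the backward time interval $[0,\ell]$. Let $k_1(v),\ldots,k_L(v)$ be the senders of the first $L$ such transmissions in $(\ell,2\ell]$. Replace any missing sender by an independent uniform neighbor of $v$. All these variables are then independent uniform neighbors.

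For $(i,a)\in I\times\{1,\ldots,L\}$, call $k_a(k(i))$ its endpoint. Call $(i,a)$ valid if both transmissions that define its endpoint exist and no other pair has the same endpoint. Valid pairs have distinct endpoints, all in $B$. Two pairs share an endpoint with probability at most $2/\Delta$. Hence a pair is invalid with probability at most
\begin{align}
\epsilon_n=2\,\Pb(\mathrm{Poisson}(\lambda\ell)<L)+\frac{2L}{\lambda\eta h},
\end{align}
which tends to $0$ by (\ref{eq:log}).

For a heavy arc $e=(i,j)$ and $a\le L$, let $\bar\delta_{e,a}(\cdot)$ be the average of $\delta_{j'}(\cdot)$ over the arcs $(i',j')$ of the type of $e$ at the endpoint $i'$ of $(i,a)$. There are no more heavy arcs of a type at $i$ than there are arcs of that type at $i'$. Therefore (\ref{eq:rec}), applied to $B$, gives
\begin{align}\label{eq:count}
\frac\lambda\Delta\sum_{e=(i,j)\text{ heavy}}\ \sum_{a=1}^L\mathbf 1_{\{(i,a)\text{ valid}\}}\,\bar\delta_{e,a}(B)\le1 .
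\end{align}
Since $A\subseteq B$, we have $\delta_{j'}(B)\ge\delta_{j'}(A)-(h(A)-h(B))$. Dynkin's formula and (\ref{eq:rec}) give $\E[h(A)-h(B)]\le2\ell$. By Proposition~\ref{prop:copy}, each summand in (\ref{eq:count}) thus has mean at least $\eta^3h/8-\epsilon_nh-2\sqrt h$. It follows that $\beta h\le8/(L\eta^3)+o(1)$, uniformly in $A$. Insert this in (\ref{eq:split}), and let $n\to\infty$, then $L\to\infty$, then $\eta\to0$.
\end{Proof}

\begin{theorem}\label{thm:mean}
On every connected vertex-transitive network and for all $f\in[0,1]$,
\begin{align}
0\le x^*(f)-\hat x(f)\le\lambda_E\xi .
\end{align}
Moreover, for fixed rates and $n\to\infty$, we have $x^*(f)-\hat x(f)=o(x_0)$ uniformly in $f$, whatever the degree.
\end{theorem}

\begin{Proof}
By (\ref{eq:opt}) and $\Phi\ge\hat\Phi$, it is enough to bound $\Phi(g)-\hat\Phi(g)$ by $\xi$ and by $o(h)$, uniformly in $g$.

\textit{The bound $\xi$:} Let $y(t)=\lambda_Rw(t)+\lambda_Uw(t-g)$. Apply Proposition~\ref{prop:test} with $c(s)=\lambda_R+\lambda_U\mathbf 1_{\{s\le t-g\}}$. By (\ref{eq:d}), we may take $D=\xi y(t)$. The random integral in that proposition, including its factor $1/n$, is at most $\lambda_RW(t+D)+\lambda_UW(t-g+D)$. Hence
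\begin{align}
\Pb\big(\min\{T_R,T_U+g\}>t+\xi y(t)\big)\le e^{-y(t)}=\Pb(V>t),
\end{align}
where $V=\min\{\hat T_R,\hat T_U+g\}$. So $\min\{T_R,T_U+g\}$ is stochastically at most $V+\xi y(V)$. Since $y(V)$ is exponential with mean $1$, we get $\Phi(g)\le\hat\Phi(g)+\xi$.

\textit{Concentration of $Q$:} We have $\tau_1=Q(\min\{\alpha_R,\alpha_U\})$, and this minimum exceeds $1/\Lambda$ with probability $1/e$. Concavity of $Q$ and (\ref{eq:tail}) give
\begin{align}\label{eq:moment}
\E[Q(\alpha)^2]\le2e(1+\Lambda\alpha)^2h^2 .
\end{align}
The conditional mean of $\tau_1$, given the chain $B_1$ up to time $s$, is the bounded martingale
\begin{align}
M_s=\int_0^se^{-\Lambda W(r)}dr+e^{-\Lambda W(s)}h(B_1(s)).
\end{align}
It has finite variation, so the variance of its limit is the expected sum of its squared jumps, as in \cite{aldous}. By Proposition~\ref{prop:light},
\begin{align}
\mathrm{Var}(M_\infty)\le o(h)\,\E\int_0^\infty e^{-2\Lambda W(s)}ds=o(h^2).
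\end{align}
Now $M_\infty=\int_0^\infty\Lambda e^{-\Lambda\alpha}Q(\alpha)\,d\alpha$. The Harris inequality \cite[Ch.~20]{last} states that square-integrable decreasing functions of a Poisson process have nonnegative covariance. Each $Q(\alpha)$ is a decreasing function of the set of gossip transmissions. Hence, for fixed $\alpha,\eta>0$, the average of $Q$ over $[\alpha,(1+\eta)\alpha]$ with these exponential weights also has variance $o(h^2)$. By concavity, this average lies between $Q(\alpha)$ and $(1+\eta)Q(\alpha)$. Using (\ref{eq:moment}) and letting $\eta\to0$, we obtain
\begin{align}\label{eq:var}
\mathrm{Var}(Q(\alpha))=o(h^2).
\end{align}

\textit{Location of $Q$:} Fix $\alpha>0$ and $\eta\in(0,1)$. Apply Proposition~\ref{prop:test} with $t=\hat Q(\alpha)$ and $c=\eta/\alpha$. As $d\le m$, we may take $D=\eta t$. This gives $\E[e^{-\eta W((1+\eta)t)/\alpha}]\le e^{-\eta}$. By Markov's inequality, $W((1+\eta)t)\ge(1-\eta)\alpha$ with probability at least $1-e^{-\eta^2}$. On this event, concavity gives $Q(\alpha)\le\frac{1+\eta}{1-\eta}\hat Q(\alpha)$. Together with (\ref{eq:var}), this shows
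\begin{align}
\E[Q(\alpha)]\le\frac{1+\eta}{1-\eta}\,\hat Q(\alpha)+o(h).
\end{align}
Also, $\hat Q(\alpha)e^{-\Lambda\alpha}\le\hat\Phi(0)\le h$. Letting $\eta\to0$ and using (\ref{eq:var}) again, we get $\E[(Q(\alpha)-\hat Q(\alpha))^+]=o(h)$. Finally,
\begin{align}
\Phi(g)-\hat\Phi(g)\le\E[(T_R-\hat T_R)^+]+\E[(T_U-\hat T_U)^+],
\end{align}
which is $o(h)$ by (\ref{eq:moment}) and dominated convergence.
\end{Proof}

\section{Worst-Case Topology Analysis}\label{sec:worst}

We next find a constraint on the curves $m$ that can occur. A nonempty set $H\subseteq\N$ is a \emph{block} if each of its images under automorphisms is equal to $H$ or disjoint from it. These images partition $\N$, and we call them its \emph{cells}. An automorphism that maps one node of $H$ to another preserves $H$. So all nodes of $H$ have the same number $e_H$ of neighbors outside $H$. If $H\ne\N$, then $e_H\ge1$ by connectivity, and $e_H+|H|\ge\Delta+1$. Hence
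\begin{align}\label{eq:mader}
e_H|H|\ge\Delta\qquad\text{for every block }H\ne\N .
\end{align}
The following is the standard atom argument \cite{mader,hamidoune,tao}.

\begin{proposition}\label{prop:atom}
Let $\kappa$ be a submodular set function that is invariant under automorphisms. Its minimum over all nonempty sets is attained at a block. So is its minimum over all nonempty unions of the cells of a given block.
\end{proposition}

\begin{Proof}
Let $H$ be a minimizer of least size, and let $H'$ be an image of $H$ that meets $H$. Submodularity gives $\kappa(H\cap H')+\kappa(H\cup H')\le2\kappa(H)$. Thus $H\cap H'$ is also a minimizer, and so $H'=H$.
\end{Proof}

\begin{proposition}\label{prop:cut}
Let $H$ be a block of size $b$. Let $B\ne\varnothing$ meet $K=K(B)$ of its cells, and put $v=|B|/b$. From state $B$, the chain enters a new cell at rate at least $\lambda\sigma$, where
\begin{align}
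\sigma=(1-2b/n)\,v-(K-1).
\end{align}
\end{proposition}

\begin{Proof}
Let $e(i,A)$ count the neighbors of $i$ outside $A$, and set
\begin{align}
\kappa(A)=\sum_{i\in A}\min\Big\{1,\frac{b\,e(i,A)}{\Delta}\Big\}+\frac{b|A|}{n}.
\end{align}
This function is submodular. Indeed, adding a node creates a term that decreases as $A$ grows, and it reduces the terms of its neighbors in $A$ by amounts that increase as $A$ grows. We have $\kappa(\N)=b$. By (\ref{eq:mader}), every other block of size at least $b$ has $\kappa\ge b$. Proposition~\ref{prop:atom} now gives $\kappa\ge b$ on every nonempty union of cells.

Let $A$ be the union of the cells that $B$ meets. The nodes of $A\setminus B$ contribute at most $(K-v)b$ to the sum in $\kappa(A)$. So the rate in question satisfies
\begin{align}
\frac\lambda\Delta\sum_{i\in B}e(i,A)\ge\lambda\Big(v-(K-1)-\frac{Kb}{n}\Big).
\end{align}
If $v\ge K/2$, this is at least $\lambda\sigma$. If $v<K/2$ and $K\ge2$, or if $H=\N$, then $\sigma<0$. In the remaining case, $K=1$ and $H\ne\N$, and the rate is $\lambda|B|e_H/\Delta\ge\lambda v$ by (\ref{eq:mader}).
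\end{Proof}

\begin{proposition}\label{prop:super}
On every connected vertex-transitive network and for all $s,t,\ell\ge0$,
\begin{align}\label{eq:super}
m(s+t+\ell)\ge m(s)+(1-e^{-\lambda\ell})m(t)-2m(s)m(t).
\end{align}
\end{proposition}

\begin{Proof}
Put $\varepsilon=e^{-\lambda\ell}$, and let $H$ be any block, of size $b$. In Proposition~\ref{prop:cut}, we have $\sigma^+\le\min\{1,v\}$. So the chain started at $B$ enters a new cell within time $\ell$ with probability at least
\begin{align}
1-e^{-\lambda\ell\sigma^+}\ge(1-\varepsilon)\sigma^+\ge\sigma-\varepsilon v .
\end{align}
Taking $B=B_1(t)$ and averaging,
\begin{align}\label{eq:cells}
\E[K(B_1(t+\ell))]\ge1+\Big(1-\frac{2b}{n}-\varepsilon\Big)\frac{n\,m(t)}{b}.
\end{align}
Summing (\ref{eq:dual}) over all nodes and all $n/b$ cells shows that the left side of (\ref{eq:cells}) equals $(n/b)\,m_{t+\ell}(H)$. Therefore the invariant submodular function
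\begin{align}
\kappa(A)=m_{t+\ell}(A)-(1-2m(t))\frac{|A|}{n}
\end{align}
is at least $(1-\varepsilon)m(t)$ on every block. By Proposition~\ref{prop:atom}, the same bound holds for every nonempty $A$. Take $A=B_1(s)$, average, and use (\ref{eq:semi}).
\end{Proof}

Thus $m$ is almost superadditive until it saturates. The extreme case is linear growth, which occurs on the ring. To define the corresponding curve, let $Y_R=\sqrt{\Lambda\alpha_R}$ and $Y_U=\sqrt{\Lambda\alpha_U}$. For $g\in[0,\infty]$, let
\begin{align}\label{eq:Yg}
Y_g=\begin{cases}Y_U,&Y_U+g<Y_R\\ Y_R,&\text{otherwise.}\end{cases}
\end{align}
The probability $f_g=\Pb(Y_U+g<Y_R)$ decreases continuously and strictly from $p$ to $0$. We define $\rho$ on $[0,p]$ by
\begin{align}\label{eq:rho}
\rho(f_g)=\E[Y_g]/\E[Y_0].
\end{align}
Then $\rho(p)=1$ and $\rho(0)=1/\sqrt q=\sqrt{1+\lambda_U/\lambda_R}$.

Making the choice (\ref{eq:Yg}) inside the minimum in (\ref{eq:phihat}) shows that $\hat\Phi(z)\le\E[\hat Q(Y_g^2/\Lambda)]+zf_g$ for all $z\ge0$. Since $\lambda_E\E[Z_G]=G$, it follows that
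\begin{align}\label{eq:select}
\hat x(f_g)\le\lambda_E\,\E[\hat Q(Y_g^2/\Lambda)].
\end{align}

\begin{theorem}\label{thm:main}
Fix $\lambda,\lambda_E,\lambda_R,\lambda_U>0$. On connected vertex-transitive networks of any degree, as $n\to\infty$,
\begin{align}
x^*(f)\le(\rho(f)+o(1))\,x_0
\end{align}
uniformly in $f\in[0,p]$. The error term $o(1)\,x_0$ can also be replaced by $O(\xi+\ln x_0)$, which is $O(\ln x_0)$ on bounded-degree or edge-transitive networks.
\end{theorem}

\begin{Proof}
Since $x^*(p)=x_0$, we may take $f=f_g$ with $g\in(0,\infty]$. By (\ref{eq:log}), we may assume $x_0\ge2$. Put
\begin{align}
\ell=\frac{\ln x_0}{\lambda},\qquad\varepsilon=\frac1{x_0},\qquad\nu=\frac1{2-\varepsilon}\le\frac23 .
\end{align}

\textit{Growth of $\hat Q$:} Let $\tilde m(t)=m(t-\ell)$ for $t\ge\ell$, and $\tilde m(t)=0$ otherwise. For $0\le s\le t$,
\begin{align}
\tilde m(t)\ge\tilde m(s)+(1-\varepsilon)\tilde m(t-s)-2\tilde m(s)\tilde m(t).
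\end{align}
This follows from (\ref{eq:super}) and monotonicity if both $s$ and $t-s$ are at least $\ell$, and from monotonicity alone otherwise. For $\alpha>0$, take $t=\hat Q(\alpha)+\ell$, so that $\int_0^t\tilde m(s)\,ds=\alpha$ and $\tilde m(t)=1/\hat Q'(\alpha)$. Integrating over $s\in[0,t]$ gives
\begin{align}
\alpha\hat Q'(\alpha)\le\nu\big(\hat Q(\alpha)+\ell+2\alpha\big).
\end{align}
Let $\theta(\alpha)=\hat Q(\alpha)+\ell-4\alpha$. Then $\alpha\theta'\le\nu\theta+(6\nu-4)\alpha\le\nu\theta$. Hence $\varphi(y)=\theta(y^2/\Lambda)/y^{2\nu}$ is nonincreasing on $(0,\infty)$.

\textit{Comparison of $Y_g$ and $Y_0$:} The density of $Y_0$ is $2ye^{-y^2}$. By (\ref{eq:Yg}), the density of $Y_g$ is this function times
\begin{align}
\chi(y)=q\,e^{p(y^2-((y-g)^+)^2)}+p\,e^{-q(2gy+g^2)},
\end{align}
with $\chi(y)=qe^{py^2}$ when $g=\infty$. The exponents are convex in $y$, so $\chi$ is convex. Let $\bar\rho=\E[Y_g^{2\nu}]/\E[Y_0^{2\nu}]$. As $Y_g\ge Y_0$, we have $\chi(0)<1\le\bar\rho$. Also, $\E[Y_0^{2\nu}(\chi(Y_0)-\bar\rho)]=0$. So $\chi-\bar\rho$ changes sign exactly once, from negative to positive, at some $y_0>0$. It follows that
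\begin{align}
&\E[\theta(Y_g^2/\Lambda)]-\bar\rho\,\E[\theta(Y_0^2/\Lambda)]\nonumber\\
&\quad=\E\big[Y_0^{2\nu}(\varphi(Y_0)-\varphi(y_0))(\chi(Y_0)-\bar\rho)\big]\le0 .
\end{align}

\textit{Conclusion:} We have $\E[Y_g^2/\Lambda]\le\E[\alpha_R]=1/\lambda_R$ and $\lambda_E\E[\hat Q(Y_0^2/\Lambda)]=\lambda_E\hat\Phi(0)\le x_0$. So (\ref{eq:select}) yields
\begin{align}
\hat x(f)\le\bar\rho\,(x_0+\lambda_E\ell)+4\lambda_E/\lambda_R .
\end{align}
Since $|y^{2\nu}-y|\le\varepsilon(1+y^2)$ and $Y_g\le Y_R$, we have $\bar\rho=\rho(f)+O(1/x_0)$ uniformly in $g$. Thus $\hat x(f)\le\rho(f)x_0+O(\ln x_0)$, and Theorem~\ref{thm:mean} completes the proof.
\end{Proof}

We now show that the ring attains this bound, and treat higher dimensions at the same time. Define $\rho_k$ by (\ref{eq:Yg}) and (\ref{eq:rho}), but with $Y_R=(\Lambda\alpha_R)^{1/(k+1)}$ and $Y_U=(\Lambda\alpha_U)^{1/(k+1)}$. Then $\rho_1=\rho$ and $\rho_k(0)=q^{-1/(k+1)}$.

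\begin{proposition}\label{prop:torus}
Fix the rates and $k\ge1$. On the $k$-dimensional torus with equal sides, $x^*(f)/x_0\to\rho_k(f)$ for every $f\in[0,p]$. In particular, rings achieve equality in Theorem~\ref{thm:main}.
\end{proposition}

\begin{Proof}
On $\mathbb Z^k$, the chain $B_1(t)$ is first passage percolation with exponential edge times. The shape theorem \cite{adh} implies that $|B_1(t)|/t^k$ tends almost surely to a constant $v_k\in(0,\infty)$. For $k=1$ this is immediate, as $|B_1(t)|-1$ is a Poisson process. Counting chains of transmissions, $B_1(t)$ reaches distance $r$ with probability at most $(\lambda t)^r/r!$. So the convergence also holds in mean, and it carries over to the torus for $t=O(n^{1/(k+1)})$, which is of smaller order than the side length.

With $a_n=((k+1)n/(\Lambda v_k))^{1/(k+1)}$, we get $\Lambda w(a_ny)\to y^{k+1}$ for all $y\ge0$. By concavity of $\hat Q$ and dominated convergence, $(\hat T_R,\hat T_U)/a_n\to(Y_R,Y_U)$ in $L^1$. The argument for (\ref{eq:select}) then gives
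\begin{align}
\hat x(f_g)\le\lambda_Ea_n(\E[Y_g]+o(1)).
\end{align}
For finite $g$, we also have $\hat\Phi(a_ng)/a_n\to\E[Y_g]+gf_g$. Take $G=\lfloor\lambda_Ea_ng\rfloor$ in the definition of $\hat x$. Since $\hat\Phi$ is $1$-Lipschitz and $\E|Z_G-a_ng|=o(a_n)$, this gives the matching lower bound. For $g=\infty$, use $\hat x(0)\ge\hat x(f_{g'})$ and let $g'\to\infty$. Theorem~\ref{thm:mean} transfers these limits to $x^*(f)$, including $x_0=x^*(p)$.
\end{Proof}

Vertex transitivity cannot be weakened to regularity. Take $b$ cliques of size $b^2$, so that $n=b^3$. Delete one edge $\{u_i,v_i\}$ from the $i$th clique, and add the edges $\{v_i,u_{i+1}\}$ cyclically. This graph is connected and regular. The backward chain of any node fills its clique in expected time $O(\ln b)$, so $x_0\le\lambda_Eb/\Lambda+O(\ln b)$. While confined to the clique, the chain leaves at rate at most $2\lambda/(b^2-1)$ and meets a reliable update at rate at most $\lambda_R/b$. Hence $x^*(0)\ge(1-o(1))\lambda_Eb/\lambda_R$, and $x^*(0)/x_0\ge1/q-o(1)$. No network exceeds $1/q$, because $Q(\alpha/q)\le Q(\alpha)/q$ by concavity.

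Theorem~\ref{thm:main} also says how much gossip can replace the unreliable source on a vertex-transitive network. Let $x(r,\lambda)$ be the version age with a single source of rate $r$. Rescaling time gives $x(\lambda_R,\lambda/q)=q\,x(q^2\Lambda,\lambda)$. By the theorem with $f=0$ and reliable rate $q^2\Lambda$, this is at most $(1+o(1))\,x(\Lambda,\lambda)$. So nodes that gossip $1+\lambda_U/\lambda_R$ times faster can reject every unreliable packet and lose no freshness to first order.

\section{Numerical Results}

Evaluating the Gaussian integrals in (\ref{eq:rho}) gives
\begin{align}
f_g&=p\,e^{-qg^2}-\sqrt\pi\,pqg\,e^{-pqg^2}\mathrm{erfc}(qg),\\
\rho(f_g)&=\frac{\mathrm{erf}(g\sqrt q)}{\sqrt q}+e^{-pqg^2}\mathrm{erfc}(qg)-\frac{2gf_g}{\sqrt\pi}.
\end{align}
Table~\ref{tab:rho} lists values of these formulas for $\lambda_U=5$ and $\lambda_R=1$, the source rates used in \cite{ku2}. They are large-network limits, and no simulation is involved.

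\begin{table}[h]
\centering
\caption{Worst-case cost of reliability on large connected vertex-transitive networks, for $\lambda_U/\lambda_R=5$.}
\label{tab:rho}
\begin{tabular}{c|cccccc}
$g$&0&1&2&3&4&$\infty$\\\hline
$f_g$&0.833&0.531&0.248&0.084&0.021&0\\
$\rho(f_g)$&1&1.18&1.65&2.10&2.34&2.45
\end{tabular}
\end{table}

With these rates, full reliability costs a factor of $6$ on the cycle of cliques above. It costs $2.45$ on the ring, $1.82$ on the two-dimensional torus, and $1.57$ on the three-dimensional torus. On the fully connected network, $B_1$ reaches $n/2$ nodes in expected time $\lambda^{-1}\ln n+O(1)$, after which reliable updates arrive at rate at least $\lambda_R/2$. By (\ref{eq:log}), the factor there tends to $1$. Among large connected vertex-transitive networks, the fully connected network and the ring are therefore the two extremes at every level of reliability.

\end{document}
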